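\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FS}{{\mathfrak S_n}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\goes}[1]{\xrightarrow{\,#1\,}}
\begin{document}

\title{Rank Modulation Codes That Approach Capacity for Every Inversion Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest rate of codes in permutations is known for the Kendall metric, which models small changes of rank, and for the Ulam metric, which models large ones. We study error models that limit, in an arbitrary way, how many inversions each cell may cause. Both metrics and their mixtures are of this form. We find the largest rate for every such model up to $O(\ln\ln n/\ln n)$, where $n$ is the length. We then show that the code need not depend on the model. For a fixed rate $R$, fixed $0<\epsilon<1-R$ and large $n$, we construct one code that corrects the errors of every such model whose capacity exceeds $R+\epsilon$. The code has a deterministic polynomial-time encoder and list decoder. Its Kendall distance exceeds $n^{2-R-\epsilon}-n$ and its Ulam distance exceeds $(1-R-\epsilon)n$. It also corrects every rearrangement of the ranks that avoids a fixed pattern.
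\end{abstract}

{\bfseries\itshape Index terms}---{\small\bf Flash memory, inversion, Kendall tau distance, list decoding, rank modulation, Ulam distance.}

\section{Introduction}
In rank modulation, data are stored in the relative order of the charges of $n$ memory cells \cite{CK,JSB}. A state of the memory is a \emph{ranking}, that is, a permutation $\sigma\in\FS$, where $\sigma(a)\in[n]=\{1,\dots,n\}$ is the rank of cell $a$. A code is a set $\cC\subset\FS$, and its rate is $\ln|\cC|/\ln n!$.

An \emph{inversion} of two rankings $\sigma,\pi$ is a pair of cells that they order differently. The Kendall distance $d_\tau(\sigma,\pi)$ counts the inversions. Barg and Mazumdar \cite{BM} proved that optimal codes with distance $n^{1+\alpha}$, $0<\alpha<1$, have limiting rate $1-\alpha$. They noted that exact answers of this kind are unusual in coding theory. Mazumdar, Barg and Z\'emor \cite{MBZ} later approached this rate with codes built from codes in the Hamming space.

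Other faults of the memory have led to other metrics. If every rank changes by a bounded amount, one uses $d_\infty(\sigma,\pi)=\max_a|\sigma(a)-\pi(a)|$; see \cite{KLTT,TS}. If some cells change arbitrarily, one uses the Ulam distance $d_U$, the least number of cells whose deletion leaves no inversions. Farnoud, Skachek and Milenkovic \cite{FSM} showed that the optimal rate for Ulam distance $\delta n$ is $1-\delta$. Goldenberg, Habib and Karthik \cite{GHK} gave explicit codes of positive rate for every $\delta<1$. They asked for explicit codes that match the parameters of random ones, and for a larger decoding radius.

A memory can suffer from small and large changes together, in proportions that the designer does not know. The results above give little protection in this case. The distance of a Kendall code of rate $R$ guarantees the correction of at most $n^{1-R+o(1)}$ arbitrarily moved cells. In the other direction, $n/2$ adjacent transpositions can produce an error of Ulam weight $n/2$, which is more than half the distance of any Ulam code. We therefore ask what rate is possible for a general combination of errors, and whether the code has to depend on that combination.

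\vspace*{1mm}\emph{Our results.} Assign every inversion to one of its two cells, and suppose that cell $a$ receives at most $x_a$ of them. We call $\bfx=(x_a)$ a \emph{profile} of the error and give it the weight
$$
\omega(\bfx)=\frac1n\sum_{a=1}^n\log_n\min(n,1+x_a).
$$
An \emph{error model} is any set $Z$ of permitted profiles. Theorem \ref{thm:bounds} shows that the largest rate of a code for $Z$ is
$$
1-\max_{\bfz,\bfz'\in Z}\omega(\bfz+\bfz')+O\Big(\frac{\ln\ln n}{\ln n}\Big).
$$
The rates $1-\alpha$ and $1-\delta$ are special cases.

Our main result, Theorem \ref{thm:main}, is that one explicit code serves all the models. Fix $R,\epsilon>0$ with $R+\epsilon<1$, and let $n$ be large. The code has rate at least $R$, and it corrects every model for which the above maximum is at most $1-R-\epsilon$. It can be encoded in polynomial time. A polynomial-time algorithm, which is not told the model, recovers the codeword within a list of constant size from every error of weight at most $1-R-\epsilon$. Both thresholds are optimal up to $\epsilon$. For Kendall errors, Ulam errors and their mixtures we also give a polynomial-time unique decoder. The Ulam case answers the two questions of \cite{GHK} up to an arbitrarily small $\epsilon$.

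These guarantees persist when the error is preceded and followed by certain global rearrangements of the ranks. For instance, the cells may fall into $n^{o(1)}$ unknown groups that lose charge at different speeds, with the order inside each group preserved. Such an error can have $\Theta(n^2)$ inversions, but it costs nothing in rate.

The construction rests on an embedding of a Hamming space into $\FS$ that loses an arbitrarily small fraction of the rate. It uses two known ideas. The first is to protect the digits of a number by a code that is close to MDS. This underlies the codes of Rosenbloom and Tsfasman \cite{RT} and the universal codes for fading channels of Tavildar and Viswanath \cite{TV}, and a related use of digits appears in \cite{MBZ}. Digits alone do not suffice here, because a cell that moves far shifts the ranks of many others. The second idea, taken from the synchronization strings of Haeupler and Shahrasbi \cite{HS}, is to spend a small part of each symbol on recovering positions. We do this at several scales at once. Each cell has a fixed label in a finite vector space, and we arrange for the labels of neighboring cells to lie on a curve of low degree that encodes their position.

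All our statements concern the rate, that is, the term of order $n\ln n$ in $\ln|\cC|$. We do not improve the lower-order terms of the known bounds for the Kendall metric. The degree of the polynomial in the running time depends on $\epsilon$.

Section II collects the properties of profiles, and Section III contains the bounds. The embedding is built in Section IV and the codes in Section V.

\section{Inversion profiles}
\begin{definition}
A vector $\bfx$ of $n$ nonnegative integers is a \emph{profile} of the pair $(\sigma,\pi)$ if each inversion of the pair can be assigned to one of its two cells so that cell $a$ receives at most $x_a$ inversions.
\end{definition}

The classical inversion vector arises when every inversion is assigned to the cell with the larger index. Allowing other assignments brings in the Ulam metric. Indeed, $d_\tau(\sigma,\pi)\le t$ if and only if some profile has sum at most $t$, while $d_U(\sigma,\pi)\le t$ if and only if some profile has at most $t$ nonzero entries.

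We record two immediate properties.
\begin{enumerate}
\item[(P1)] If $\bfx$ is a profile, then a set $U$ of cells contains at most $\sum_{a\in U}x_a$ inversions.
\item[(P2)] If $\bfx$ and $\bfx'$ are profiles of $(\sigma,\pi)$ and $(\sigma',\pi)$, then $\bfx+\bfx'$ is a profile of $(\sigma,\sigma')$.
\end{enumerate}
The second holds because every inversion of $(\sigma,\sigma')$ is an inversion of $(\sigma,\pi)$ or of $(\sigma',\pi)$.

Profiles also describe analog drift of the charges.
\begin{lemma}\label{lem:drift}
Let $y_1,\dots,y_n$ be real numbers with $|y_a-\sigma(a)|\le x_a/4$ for all $a$. Let $\pi$ rank the cells in increasing order of $y_a$, with ties broken arbitrarily. Then $\bfx$ is a profile of $(\sigma,\pi)$.
\end{lemma}
\begin{IEEEproof}
If $\{a,a'\}$ is an inversion and $\sigma(a)<\sigma(a')$, then $y_a\ge y_{a'}$. Hence $\sigma(a')-\sigma(a)\le(x_a+x_{a'})/4$. Assign each inversion to a cell with the larger entry of $\bfx$. Then $a$ receives only inversions with cells whose rank in $\sigma$ is within $x_a/2$ of its own. There are at most $x_a$ such cells.
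\end{IEEEproof}

Next we define the global rearrangements mentioned in the Introduction. For $w\in[n]$, the \emph{windows} of width $w$ of a ranking $\sigma$ are the $\lceil n/w\rceil$ sets of cells on which $\lceil\sigma(a)/w\rceil$ takes a given value.
\begin{definition}
A permutation $u\in\FS$ is \emph{$\Lambda$-sparse} if, for every $w\in[n]$, the pair $(\lceil i/w\rceil,\lceil u(i)/w\rceil)$ takes at most $\Lambda\lceil n/w\rceil$ values as $i$ runs over $[n]$. We write
$$
\sigma\goes{\bfx,\Lambda}\pi
$$
if there are $\Lambda$-sparse $u,u'$ and a ranking $\pi_1$ such that $\bfx$ is a profile of $(u\circ\sigma,\pi_1)$ and $\pi=u'\circ\pi_1$.
\end{definition}

The identity is $1$-sparse. So for $\Lambda\ge1$ this relation holds whenever $\bfx$ is a profile of $(\sigma,\pi)$. A monotone sequence meets fewer than $2m$ squares of an $m\times m$ grid, so a union of $k$ monotone subsequences is $2k$-sparse.

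Permutations that avoid a fixed pattern are also sparse. The Marcus--Tardos theorem \cite{MT} states that an $m\times m$ zero-one matrix avoiding a given permutation matrix has $O(m)$ ones. If $u$ avoids a pattern, then so does the matrix of the grid squares that $u$ meets. Thus $u$ is $\Lambda$-sparse with $\Lambda$ depending only on the pattern.

The last lemma of this section says that the cells with small $x_a$ behave like a sparse permutation, whatever happens to the other cells.
\begin{lemma}\label{lem:diag}
Let $\bfx$ be a profile of $(\sigma,\pi)$, let $w\in[n]$, $m\ge\lceil n/w\rceil$ and $y\ge0$. One can delete at most $4my$ cells from $\{a:x_a\le y\}$ so that the pair
$(\lceil\sigma(a)/w\rceil,\lceil\pi(a)/w\rceil)$
takes at most $2m$ values on the remaining cells.
\end{lemma}
\begin{IEEEproof}
Group the cells with $x_a\le y$ by the sum of the two entries of this pair. There are fewer than $2m$ groups. Two cells of one group with different pairs form an inversion, since one entry increases and the other decreases.

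Let $U$ be a nonempty group, and suppose that its most frequent pair occurs $p$ times. Then $U$ contains at least $|U|(|U|-p)/2$ inversions. By (P1) it contains at most $y|U|$. Hence $|U|-p\le2y$. In each group we keep only the cells that have the most frequent pair.
\end{IEEEproof}

\section{Bounds on the size of codes}
An \emph{error model} is a nonempty set $Z$ of nonnegative integer vectors of length $n$. No symmetry is assumed. A ranking $\pi$ is an \emph{output} of $\sigma$ if some $\bfz\in Z$ is a profile of $(\sigma,\pi)$. Let $A_L(Z)$ be the largest size of a code such that every ranking is an output of at most $L$ codewords. When this holds with $L=1$, we say that the code \emph{corrects} $Z$. Put
$$
\omega_1(Z)=\max_{\bfz\in Z}\omega(\bfz),\qquad
\omega_2(Z)=\max_{\bfz,\bfz'\in Z}\omega(\bfz+\bfz').
$$
The maxima exist because $\omega$ takes finitely many values. The following theorem is proved in the next two subsections.
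\begin{theorem}\label{thm:bounds}
Let $n\ge3$ and $K=1+\log_2n$. Every error model $Z$ satisfies
\begin{align}
\frac{n!\,n^{-n\omega_2(Z)}}{(6eK^2)^n}\le A_1(Z)&\le8^nn^{n(1-\omega_2(Z))},\label{eq:A1}\\
A_L(Z)&\le L\,8^nn^{n(1-\omega_1(Z))}.\label{eq:AL}
\end{align}
In particular, uniformly in $Z$,
\begin{equation}\label{eq:cap}
\frac{\ln A_1(Z)}{\ln n!}=1-\omega_2(Z)+O\Big(\frac{\ln\ln n}{\ln n}\Big).
\end{equation}
\end{theorem}

For a sequence of models $Z_n$ we call $1-\lim\omega_2(Z_n)$ the \emph{capacity}, provided that the limit exists.

\subsection{A Singleton-type bound}
Fix $\bfz,\bfz'\in Z$ and put $w_a=1+\lfloor(z_a+z'_a)/4\rfloor$, so that $w_a\ge(1+z_a+z_a')/4$. The map $\sigma\mapsto(\lceil\sigma(a)/w_a\rceil)_{a\in[n]}$ takes at most
$$
\prod_a\Big\lceil\frac n{w_a}\Big\rceil\le\prod_a\frac{8n}{\min(n,1+z_a+z_a')}
$$
values. The right-hand side equals $8^nn^{n(1-\omega(\bfz+\bfz'))}$.

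Suppose that $\sigma$ and $\sigma'$ have the same image. Then $|\sigma(a)-\sigma'(a)|\le(z_a+z_a')/4$ for all $a$. So there are numbers $y_a$ with
$$
|y_a-\sigma(a)|\le z_a/4,\qquad|y_a-\sigma'(a)|\le z_a'/4.
$$
By Lemma \ref{lem:drift}, a ranking of the cells by $y_a$ is an output of both $\sigma$ and $\sigma'$. The map is therefore injective on any code that corrects $Z$. This proves the upper bound in (\ref{eq:A1}).

Now use the same map with $\bfz'$ replaced by the zero vector. By Lemma \ref{lem:drift}, each member of a fiber is an output of every member of that fiber. This proves (\ref{eq:AL}).

\subsection{A Gilbert-type bound}
The next estimate compares rankings through their inversion vectors, as in \cite{JSB,BM}. The order of the cells used to define these vectors is chosen to suit the profile.
\begin{lemma}\label{lem:volume}
Fix $\sigma$ and $\beta\ge0$. There are at most $(6eK^2)^nn^{n\beta}$ rankings $\sigma'$ such that $(\sigma,\sigma')$ has a profile of weight at most $\beta$.
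\end{lemma}
\begin{IEEEproof}
We may assume that the profile has entries $x_a\le n-1$. Give cell $a$ the level $i(a)=\lfloor\log_2(1+x_a)\rfloor$. There are at most $K^n$ ways to assign levels, and those that occur satisfy $\prod_a2^{i(a)}\le n^{n\beta}$. Fix one of them and let $n_i$ be the number of cells of level $i$.

List the cells by increasing level, and by index within a level. Let $p_a(\sigma')$ be the number of cells listed before $a$ that rank below $a$ in $\sigma'$. These numbers determine $\sigma'$. Moreover, $|p_a(\sigma')-p_a(\sigma)|$ is at most the number of inversions formed by $a$ and the cells listed before it. Applying (P1) to the cells of level at most $i$, we obtain
$$
\sum_{a:\,i(a)=i}|p_a(\sigma')-p_a(\sigma)|\le2^{i+1}n.
$$
If $n_i>0$, the number of choices for the $p_a(\sigma')$ of level $i$ is thus at most
$$
2^{n_i}\binom{2^{i+1}n+n_i}{n_i}\le\Big(\frac{6e\,2^in}{n_i}\Big)^{n_i}.
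$$
Multiply over the levels and use the entropy bound $\prod_i(n/n_i)^{n_i}\le K^n$.
\end{IEEEproof}

By (P2), two rankings with a common output have a profile of weight at most $\omega_2(Z)$. Choosing codewords greedily now gives the lower bound in (\ref{eq:A1}). Equation (\ref{eq:cap}) follows from Stirling's formula, and Theorem \ref{thm:bounds} is proved.

\subsection{Two examples}\label{sec:examples}
\emph{Mixed errors.} Fix $0\le\delta<1/2$ and $0\le\alpha<1$. Say that $\pi$ arises from $\sigma$ by a \emph{$(\delta,\alpha)$-error} if one can delete at most $\delta n$ cells so that at most $n^{1+\alpha}$ inversions remain. This covers $\delta n$ arbitrary moves of single cells combined, in any order, with $n^{1+\alpha}$ adjacent transpositions.

The corresponding model consists of the vectors whose entries outside some set of at most $\delta n$ cells sum to at most $n^{1+\alpha}$. By concavity of the logarithm, $\omega_2\le2\delta+(1-2\delta)\alpha+o(1)$. Equality is attained by taking disjoint deleted sets and spreading the remaining inversions evenly. So the capacity is
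$$
(1-2\delta)(1-\alpha).
$$
The cases $\delta=0$ and $\alpha=0$ are the results of \cite{BM} and \cite{FSM}.

\emph{Analog drift.} Suppose that the reader ranks numbers $y_a$ that satisfy $|y_a-\sigma(a)|\le z_a$ for some $\bfz\in Z$. These errors belong to the model $4Z$ by Lemma \ref{lem:drift}, and they include the errors used to prove the upper bounds. Multiplying a vector by $4$ changes its weight by at most $\log_n4$. Hence (\ref{eq:cap}) holds for analog drift as well.

\section{An embedding of the Hamming space}
Fix positive integers $s$ and $D$. In this section $n$ is large, and the implied constants depend on $s$ and $D$. Let $q$ be the largest power of $2$ with $q^{(s+1)(D+1)}\le n$, and put
$$
b=q^{D+1},\qquad T=q^{1/36},\qquad\Sigma=\FF_q^D.
$$
Thus $b^{s+1}\le n=O(b^{s+1})$. We shall store a word $W\in\Sigma^{n\times s}$, with the $s$ symbols $W_{a,1},\dots,W_{a,s}$ placed in cell $a$. The symbol $W_{a,j}$ will be able to withstand up to $n/(Tb^j)$ inversions. Accordingly, let
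$$
G(\bfx)=\{(a,j)\in[n]\times[s]:\ x_a\le n/(Tb^j)\}.
$$
\begin{theorem}\label{thm:embed}
For fixed $s,D$ and all large $n$ there are maps $E:\Sigma^{n\times s}\to\FS$ and $F:\FS\to\Sigma^{n\times s}$, computable in deterministic polynomial time, with the following property. If $E(W)\goes{\bfx,T}\pi$, then $F(\pi)$ and $W$ differ in at most $14sn/T$ positions of $G(\bfx)$. Moreover, for every $\bfx$,
\begin{equation}\label{eq:G}
|G(\bfx)|\ge sn(1-\omega(\bfx))-2n.
\end{equation}
\end{theorem}

Thus an error of weight $\omega$ becomes a Hamming error of relative weight at most $\omega+2/s+o(1)$.

\subsection{The map $E$}
Give every cell a fixed \emph{label}
$$
(\lambda_0(a),\lambda_1(a),\dots,\lambda_s(a))\in\FF_q^{s+1},
$$
using each label at most $n/q^{s+1}+1$ times.

The first step is to spread the data evenly by adding a mask. Put $g=2(s+1)(D+1)$, $k=4(s+2)$ and $\nu=gk$. Since $q^g>n$, we can identify the cells with distinct elements of $\FF_{q^g}$. Fix a basis of this field over $\FF_q$. A \emph{seed} $\xi\in\FF_q^\nu$ then describes a polynomial of degree less than $k$ over $\FF_{q^g}$. Let $M_\xi(a)\in\Sigma^s$ consist of the first $sD$ coordinates of its value at $a$. For a uniformly random seed, the vectors $M_\xi(a)$ are uniform and $k$-wise independent. Put
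$$
V_{a,j}=W_{a,j}+M_\xi(a)_j,\qquad\mu=\frac n{qb^s}.
$$
Note that $\mu\ge b/q\ge\sqrt b$. Call the seed \emph{good} for $W$ if at most $2\mu$ cells share any given label and any given row $(V_{a,1},\dots,V_{a,s})$.
\begin{lemma}
Every $W$ has a good seed.
\end{lemma}
\begin{IEEEproof}
For a random seed, the number $Y$ of cells with a given label and row is a sum of $k$-wise independent indicators. Its mean is at most $\mu+1$. Its $k$th central moment is the same as for independent indicators, and so is $O(\mu^{k/2})$. Therefore
$$
\Pr(Y>2\mu)=O(\mu^{-k/2})=O(b^{-s-2}).
$$
There are only $qb^s\le b^{s+1}$ pairs of a label and a row.
\end{IEEEproof}

The encoder tries the $q^\nu=n^{O(1)}$ seeds and takes the first good one. For every cell $a$ and every $j\in[s]$, it writes $V_{a,j}=(v_1,\dots,v_D)$ and forms the polynomial
\begin{equation}\label{eq:f}
f_{a,j}(X)=v_0+\sum_{i=1}^Dv_iX^i+\sum_{i=1}^\nu\xi_iX^{D+i}.
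\end{equation}
The constant $v_0$ is chosen so that
\begin{equation}\label{eq:incidence}
f_{a,j}(\lambda_0(a))=\lambda_j(a).
\end{equation}
The tuple $(f_{a,1},\dots,f_{a,s})$ is the \emph{address} of $a$. Fix an order on the polynomials of degree at most $\Delta=D+\nu$. The ranking $E(W)$ orders the cells lexicographically by address, with ties broken by index.

A \emph{$j$-class} is the set of all cells whose addresses begin with $j$ given polynomials. Once the seed is fixed, there are $b$ polynomials of the form (\ref{eq:f}). This has two consequences.
\begin{enumerate}
\item[(C1)] There are at most $b^j$ nonempty $j$-classes, and each occupies consecutive ranks in $E(W)$.
\item[(C2)] A $j$-class contains at most $2n/(qb^j)$ cells with any given value of $\lambda_0$.
\end{enumerate}
To check (C2), note that cells with the same address have the same row. If they also have the same $\lambda_0$, then by (\ref{eq:incidence}) they have the same label. So there are at most $2\mu$ of them, and a $j$-class contains at most $b^{s-j}$ addresses.

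\subsection{The map $F$}
Fix $j\in[s]$ and put
\begin{equation}\label{eq:scale}
m=b^j,\quad r=n/m,\quad w=\lceil r\rceil,\quad\gamma=T^{-9}=q^{-1/4}.
\end{equation}
A ranking has at most $m$ windows of width $w$, each containing at most $2r$ cells.

Let $f\in\FF_q[X]$ have degree at most $\Delta$. Say that cell $a$ \emph{lies on} $f$ if $f(\lambda_0(a))=\lambda_j(a)$. Call $f$ \emph{popular} in a window $B$ of $\pi$ if some set $S_f\subset B$ of at least $\gamma r$ cells lies on $f$, with no value of $\lambda_0$ occurring in $S_f$ more than $2r/q$ times. This is tested by counting, for each value of $\lambda_0$, the cells of $B$ that lie on $f$. There are $q^{\Delta+1}=n^{O(1)}$ polynomials to test.

Suppose that cell $a$ lies on exactly one polynomial that is popular in its window. The decoder reads a vector $(v_1,\dots,v_D)$ and a seed $\xi$ from the coefficients of this polynomial, according to (\ref{eq:f}), and sets
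$$
F(\pi)_{a,j}=(v_1,\dots,v_D)-M_\xi(a)_j.
$$
Otherwise it sets $F(\pi)_{a,j}=0$.

The next lemma is the usual Johnson-type count for Reed--Solomon codes.
\begin{lemma}\label{lem:popular}
At most $4/\gamma$ polynomials are popular in any one window.
\end{lemma}
\begin{IEEEproof}
Distinct polynomials $f,f'$ agree at no more than $\Delta$ points, so $|S_f\cap S_{f'}|\le2\Delta r/q$. If $p=\lceil4/\gamma\rceil\le5/\gamma$ polynomials were popular, the window would contain at least
$$
p\gamma r-\binom p2\frac{2\Delta r}q\ge4r-\frac{25\Delta r}{\sqrt q}>2r
$$
cells, which is impossible.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:embed}}
Let $\sigma=E(W)$. Let $u,u'$ be $T$-sparse, let $\bfx$ be a profile of $(u\circ\sigma,\pi_1)$, and let $\pi=u'\circ\pi_1$. Fix $j$ and use the notation (\ref{eq:scale}). We show that $F(\pi)_{a,j}=W_{a,j}$ for all but $14n/T$ cells of
$$
S=\{a:x_a\le r/T\}.
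$$
Summing over $j$ then gives the first claim.

Let $\cP_0$ be the partition of the cells into $j$-classes. Let $\cP_1,\cP_2,\cP_3,\cP_4$ be the partitions into windows of width $w$ of $\sigma$, $u\circ\sigma$, $\pi_1$ and $\pi$, respectively. We discard cells from $S$ in four steps.

(i) Apply Lemma \ref{lem:diag} to $(u\circ\sigma,\pi_1)$ with $y=r/T$. This discards at most $4n/T$ cells and leaves a set $S'$. For each $i=1,\dots,4$, at most $Tm$ of the intersections of a part of $\cP_{i-1}$ with a part of $\cP_i$ meet $S'$. For $i=1$ the number is at most $2m$ by (C1), since both partitions cut the ranks of $\sigma$ into at most $m$ intervals. For $i=3$ it is at most $2m$ by the choice of $S'$. For $i=2,4$ the bound follows from sparsity.

(ii) For $1\le i\le4$, call a part of $\cP_i$ \emph{crowded} if its intersection with $S'$ meets more than $T^2$ parts of $\cP_{i-1}$. By (i), each $\cP_i$ has at most $m/T$ crowded parts, and they contain at most $2n/T$ cells. Discard the cells of all crowded parts. This removes at most $8n/T$ cells and leaves a set $S''$. Passing from $\cP_4$ down to $\cP_0$, we see that the cells of $S''$ in any one window of $\pi$ belong to at most $T^8$ of the $j$-classes.

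(iii) Consider the sets $C\cap B$ that meet $S''$, where $C$ is a $j$-class and $B$ is a window of $\pi$. By (ii) there are at most $T^8m$ of them. Discard those with fewer than $\gamma r$ cells. This removes at most $T^8m\gamma r=n/T$ cells.

(iv) Let $C\cap B$ be one of the remaining sets, and let $f$ be the common $j$th polynomial of the addresses in $C$. By (\ref{eq:incidence}) and (C2), the set $C\cap B$ shows that $f$ is popular in $B$. If a cell $a\in C$ also lies on a polynomial $f'\ne f$, then $\lambda_0(a)$ is a root of $f-f'$. By Lemma \ref{lem:popular} and (C2), the number of cells of $C\cap B$ that lie on a second popular polynomial is at most
$$
\frac4\gamma\cdot\frac{2\Delta r}q\le\frac{8\Delta}{\sqrt q}\,|C\cap B|\le\frac{|C\cap B|}T.
$$
Discard these cells. The sets $C\cap B$ are disjoint, so this removes at most $n/T$ cells.

At most $14n/T$ cells have been discarded. Every other cell $a\in S$ lies on exactly one popular polynomial of its window, namely $f_{a,j}$. The decoder reads $V_{a,j}$ and the true seed from it, and returns $W_{a,j}$.

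It remains to prove (\ref{eq:G}). Let $j_a$ be the number of $j$ with $(a,j)\in G(\bfx)$. If $j_a<s$, then
$$
x_a>\frac n{Tb^{j_a+1}}\ge\frac n{b^{j_a+2}}\ge n^{1-(j_a+2)/(s+1)}.
$$
Hence
$$
j_a\ge(s+1)\big(1-\log_n\min(n,1+x_a)\big)-2.
$$
This inequality is also true when $j_a=s$. Summing it over $a$ gives (\ref{eq:G}) and completes the proof.

\section{One code for all error models}
We now choose the words $W$ from a code in the Hamming space. That code must be close to MDS and list decodable almost up to its distance, over an alphabet whose size is a small power of the length. It is obtained by the expander method of Alon, Edmonds and Luby \cite{AEL}, as applied to list decoding by Guruswami and Rudra \cite{GR}. We include the argument because we need a prescribed length and alphabet. Throughout this section the fixed parameters are taken to be rational.

We use two known results.
\begin{theorem}[Alon \cite{Alon}]\label{thm:alon}
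For every fixed even $D\ge4$ and all large $N$, one can construct in deterministic polynomial time a $D$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt D$.
\end{theorem}

Let $Q>N'm$ be a prime power. A folded Reed--Solomon code of length $N'$ over $\FF_Q^m$ is obtained by evaluating the polynomials of degree less than $k$ at $N'm$ consecutive powers of a primitive element of $\FF_Q$, and grouping the values into runs of $m$. Its rate is $k/(N'm)$.
\begin{theorem}[\cite{GW,KRSW}]\label{thm:frs}
For every $\ell\ge1$ and $0<\theta<1$ there are $m_0$ and $L$ with the following property. Take a folded Reed--Solomon code with $m\ge m_0$ and rate at most $1-\theta$, and a list of at most $\ell$ symbols for each position. At most $L$ codewords belong to the lists in at least $(1-\theta/2)N'$ positions. They can be found in deterministic time $Q^{O_{\ell,\theta}(1)}$.
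\end{theorem}

The algorithm is due to Guruswami and Wang, and the constant bound on $L$ to Kopparty, Ron-Zewi, Saraf and Wootters.
\begin{proposition}\label{prop:hamming}
Fix $0<\eta<\rho<1$, $c_0>0$ and an even $D\ge36(5/\eta)^3$. There is a constant $L$ such that the following holds for all large $N$ and every power $q$ of $2$ with $N^{c_0}\le q^D\le N$. There is a code $\cA\subset(\FF_q^D)^N$ of size at least $q^{(\rho-\eta)DN}$ such that
\begin{enumerate}
\item[(a)] distinct codewords agree in fewer than $\rho N$ positions;
\item[(b)] at most $L$ codewords agree with any given word in $\rho N$ or more positions.
\end{enumerate}
Encoding, and finding the codewords in (b), take deterministic polynomial time.
\end{proposition}
\begin{IEEEproof}
Put $\theta=\eta/5$ and $\ell=\lceil1/\theta\rceil$, and take $m_0,L$ from Theorem \ref{thm:frs}. Define the constants
$$
h=\Big\lceil\frac{m_0+3}{\theta c_0}\Big\rceil,\quad M=hD,\quad\kappa=\lfloor(\rho-2\theta)M\rfloor.
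$$

\emph{Inner code.} Call two words of $\FF_q^M$ \emph{close} if they agree in at least $(\rho-\theta)M$ positions. Evaluate a random polynomial of degree at most $\ell$ over $\FF_{q^M}$ at $\ell q^\kappa$ fixed points. The values are uniform and $(\ell+1)$-wise independent words of $\FF_q^M$. The probability that some word is close to $\ell+1$ of them is at most
$$
q^M\big(\ell\,2^Mq^{-\theta M}\big)^{\ell+1}=O(q^{-\theta M}).
$$
So there is a polynomial for which this does not happen, and exhaustive search finds one in time $q^{O(1)}$. Each value is then close to at most $\ell-1$ others. A greedy choice gives $q^\kappa$ values of which no two are close. They form the inner code.

\emph{Outer code.} Let $Q$ be the least power of $2$ greater than $N$. Put $N'=\lfloor N/h\rfloor$ and $m=\lfloor\kappa\ln q/\ln Q\rfloor$. Since $q^D\le N$, we have $m\le h$ and so $N'm<Q$. Also $\ln q+\ln Q\le3\ln N\le\theta M\ln q$, whence
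\begin{equation}\label{eq:m}
m\ln Q\ge(\rho-3\theta)M\ln q.
\end{equation}
As $\rho>5\theta$ and $\ln Q\le2\ln N$, this gives $m\ge\theta c_0h\ge m_0$. The outer code is the folded Reed--Solomon code with $k=\lfloor(1-\theta)N'\rfloor m$. Distinct outer codewords agree in fewer than $(1-\theta)N'$ positions. Since $Q^m\le q^\kappa$, we can represent the outer symbols by distinct inner codewords.

\emph{The code $\cA$.} Take the graph of Theorem \ref{thm:alon} and replace each edge by two opposite arcs. Choose $N'$ disjoint blocks of $h$ vertices. Write the $i$th outer symbol, as an inner codeword, on the $M$ arcs that end in the $i$th block. Write $0$ on the remaining arcs. The symbol of the resulting word at a vertex consists of the $D$ entries on the arcs that start there. By (\ref{eq:m}), for large $N$ the logarithm of the number of messages satisfies
\begin{align*}
k\ln Q&\ge(1-2\theta)(\rho-3\theta)DN\ln q\\
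&\ge(\rho-\eta)DN\ln q.
\end{align*}

Suppose that two words agree on a set $S$ of at least $\rho N$ vertices. Let $Y_v$ be the fraction of the neighbors of $v$ that belong to $S$. The eigenvalue bound gives
$$
\sum_v\big(Y_v-|S|/N\big)^2\le9N/D.
$$
A block in which the mean of $Y_v$ is less than $\rho-\theta$ contributes at least $h\theta^2$ to this sum. So there are at most $9N/(Dh\theta^2)\le\theta N'/2$ such blocks. For every other block, the entries of the two words on the arcs ending in it are close.

If both words are codewords, their outer words therefore agree in at least $(1-\theta/2)N'$ positions and must be equal. This proves (a) and shows that the encoding is injective. To prove (b), list for each block the at most $\ell$ inner codewords that are close to the entries of the given word, and apply Theorem \ref{thm:frs}.
\end{IEEEproof}

We can now prove our main result.
\begin{theorem}\label{thm:main}
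Fix $R,\epsilon>0$ with $R+\epsilon<1$. There are constants $c>0$ and $L$ such that for all large $n$ there is a code $\cC\subset\FS$ of rate at least $R$ with the following properties, where $\Lambda=n^c$.
\begin{enumerate}
\item[(a)] Given only $\pi$, one can compute a list of at most $L$ codewords that contains every $\sigma\in\cC$ such that $\sigma\goes{\bfx,\Lambda}\pi$ for some $\bfx$ with $\omega(\bfx)\le1-R-\epsilon$.
\item[(b)] If $\sigma,\sigma'\in\cC$ are distinct, $\sigma\goes{\bfx,\Lambda}\pi$ and $\sigma'\goes{\bfx',\Lambda}\pi$, then $\omega(\bfx+\bfx')>1-R-\epsilon$.
\item[(c)] Let $Z$ consist of all the vectors obtained by permuting the coordinates of a vector $\bfz$, and suppose that $\omega_2(Z)\le1-R-\epsilon$. If $\sigma\in\cC$ and $\sigma\goes{\bfx,\Lambda}\pi$ for some $\bfx\in Z$, then $\sigma$ can be computed from $\pi$ and $\bfz$.
\end{enumerate}
The encoder and the two decoders are deterministic and run in time $n^{O_{R,\epsilon}(1)}$, including the construction of the code.
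\end{theorem}
\begin{IEEEproof}
Put
$$
s=\lceil12/\epsilon\rceil,\quad\rho=R+\epsilon-3/s,\quad\eta=\epsilon/4,\quad N=sn.
$$
Fix an even $D\ge\max(s,36(5/\eta)^3)$. Take $q,T,\Sigma,E,F$ from Section IV. For large $n$ we have $N^{1/(4s)}\le q^D\le N$, so Proposition \ref{prop:hamming} gives a code $\cA\subset\Sigma^{n\times s}$. Let $\cC=E(\cA)$ and $c=1/(40(s+1)(D+1))$. For large $n$ we have $\Lambda\le T$ and $14s/T\le1/2$.

Fix $\pi$. Say that $W\in\cA$ \emph{fits} $\bfx$ if $W$ and $F(\pi)$ differ in at most $n/2$ positions of $G(\bfx)$. By Theorem \ref{thm:embed}, $W$ fits $\bfx$ whenever $E(W)\goes{\bfx,\Lambda}\pi$. By (\ref{eq:G}),
\begin{equation}\label{eq:enough}
\omega(\bfx)\le1-R-\epsilon\quad\Longrightarrow\quad|G(\bfx)|\ge\rho N+n.
\end{equation}
A word that fits such an $\bfx$ agrees with $F(\pi)$ in at least $\rho N$ positions. Applying Proposition \ref{prop:hamming}(b) to $F(\pi)$ proves (a).

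Next suppose that $W$ fits $\bfx$, that $W'$ fits $\bfx'$, and that $\omega(\bfx+\bfx')\le1-R-\epsilon$. The set $G(\bfx+\bfx')$ is contained in both $G(\bfx)$ and $G(\bfx')$. So $W$ and $W'$ differ in at most $n$ of its positions. By (\ref{eq:enough}) they agree in at least $\rho N$ positions, and hence $W=W'$. This proves (b).

Taking $\bfx=\bfx'=0$ and $\pi=E(W)$ in this argument shows that $E$ is injective on $\cA$. Since $D\ge s$, we have $sD\ln q\ge(1-2/s)\ln n$ for large $n$. Also $\rho-\eta\ge R+\epsilon/2$. Therefore
$$
\ln|\cC|\ge(R+\epsilon/2)(1-2/s)\,n\ln n\ge Rn\ln n,
$$
and the rate is at least $R$.

For (c), compute the list in (a). The stored word fits some vector of $Z$. By the argument for (b), no other word of $\cA$ does. It remains to test whether a listed word $W$ fits some vector of $Z$. For a cell $a$ and an index $i\in[n]$, count the $j\in[s]$ such that $z_i\le n/(Tb^j)$ and $W_{a,j}\ne F(\pi)_{a,j}$. We need to know whether some bijection between cells and indices has total count at most $n/2$. This is an assignment problem, which can be solved in polynomial time.
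\end{IEEEproof}

By part (b), the code $\cC$ corrects every model $Z$ with $\omega_2(Z)\le1-R-\epsilon$. By part (a), it can be list decoded in every model with $\omega_1(Z)\le1-R-\epsilon$. Theorem \ref{thm:bounds} shows that a code of rate $R$ designed for one particular model needs $\omega_2(Z)\le1-R+o(1)$ for the first task, and $\omega_1(Z)\le1-R+o(1)$ for the second. So neither the sparse rearrangements nor ignorance of the model lowers the capacity. For the classical error types we obtain the following.
\begin{corollary}\label{cor:metrics}
For large $n$, the code of Theorem \ref{thm:main} has all of the following properties.
\begin{enumerate}
\item[(a)] The distances between any two distinct codewords satisfy
\begin{align*}
d_\tau&>n^{2-R-\epsilon}-n,\\
d_H\ge d_U&>(1-R-\epsilon)n,\\
d_\infty&>(n^{1-R-\epsilon}-1)/4,
\end{align*}
where $d_H$ is the Hamming distance. In each of these metrics, the list in Theorem \ref{thm:main}(a) contains all the codewords whose distance from $\pi$ is at most the right-hand side.
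\item[(b)] If $0\le\delta<1/2$ and $0\le\alpha<1$ are fixed and $R+\epsilon<(1-2\delta)(1-\alpha)$, then every $(\delta,\alpha)$-error can be corrected in polynomial time.
\item[(c)] A codeword $\sigma$ can be recovered in polynomial time from $u\circ\sigma$ if $u$ avoids a fixed pattern, or if $u$ is a union of at most $n^c/2$ monotone subsequences.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(a) Any two rankings have a profile with sum $d_\tau$. By concavity its weight is at most $\log_n(1+d_\tau/n)$. They also have a profile with at most $d_U$ nonzero entries, whose weight is at most $d_U/n$. By Lemma \ref{lem:drift} they have a profile of weight at most $\log_n(1+4d_\infty)$. Finally, $d_H\ge d_U$, because the cells whose rank is unchanged form no inversions among themselves. Now apply Theorem \ref{thm:main}(b) with $\pi=\sigma'$ and $\bfx'=0$ to obtain the distances, and Theorem \ref{thm:main}(a) to obtain the lists.

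(b) Assign every inversion that involves a deleted cell to a deleted cell, and assign the others arbitrarily. At most $n/\ln n$ undeleted cells receive more than $n^\alpha\ln n$ inversions. Let $\bfz$ have $\lceil\delta n+n/\ln n\rceil$ entries equal to $n$ and all other entries equal to $\lfloor n^\alpha\ln n\rfloor$. Then some permutation of the coordinates of $\bfz$ is a profile of the error. The set $Z$ of these vectors satisfies
$$
\omega_2(Z)\le1-(1-2\delta)(1-\alpha)+o(1),
$$
so Theorem \ref{thm:main}(c) applies.

(c) For large $n$ such a permutation $u$ is $n^c$-sparse, as shown in Section II. Apply Theorem \ref{thm:main}(c) with $\bfz=0$.
\end{IEEEproof}

Each bound in Corollary \ref{cor:metrics}(a) is optimal up to $\epsilon$. By the pigeonhole principle, a code of rate $R$ contains two words that agree on $(R-o(1))n$ cells. It also contains two words with $d_\infty\le n^{1-R+o(1)}$, and by Lemma \ref{lem:drift} these have $d_\tau\le n^{2-R+o(1)}$.

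We close with two limitations. For an arbitrary model $Z$, selecting the stored word from the list requires a test that depends on $Z$, and we do not claim that this test is always efficient. Also, a profile treats a transposition of two distant cells as two unrelated moves. Our results therefore do not give the optimal rate for the Cayley metric, nor do they cover a linear number of block transpositions.

\end{document}
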